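# Exact R-linear rates of inertial extragradient algorithms in terms of the limiting stepsize, and lower bounds for variable inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong and Vuong proved R-linear convergence of two self-adaptive inertial extragradient algorithms for $\delta$-strongly pseudo-monotone, Lipschitz continuous variational inequalities. They left open how the inertial parameter affects the rate. We determine the exact worst-case rate as a function of the inertial parameter $\alpha\ge0$, the stepsize parameter $\mu$ and the product $\tau\delta$, where $\tau$ is the limiting stepsize and the Lipschitz constant is not prescribed. The rate is explicit, is the same for both algorithms, and has a unique minimizer in $\alpha$. As $\tau\delta\to0$, its minimum is $1-\Gamma(\mu)\tau\delta+o(\tau\delta)$, with an explicit $\Gamma(\mu)\in(1,3/2)$. In infinite dimensions, no deterministic rule that selects inertial parameters in $[0,1]$ from the history of the run improves the constant $\Gamma(\mu)$. On the larger class of problems with a strong Minty solution, the best constant inertia is exactly optimal among all choices of nonnegative inertial parameters.

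**Keywords:** Inertial subgradient extragradient method; forward-backward-forward method; strongly pseudo-monotone mapping; worst-case R-linear rate; lower bound

**AMS class:** 65K15; 47J25; 47H05; 90C60

## 1 Introduction

Given a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a Lipschitz continuous mapping $F:H\to H$, we consider the problem

$$\mathrm{VI}(C,F):\quad\text{find }p\in C\text{ such that }\langle Fp,y-p\rangle\ge0\quad\forall y\in C.$$

The subgradient extragradient method [1] and the forward-backward-forward method [2] solve it with one projection onto $C$ per iteration. They are often combined with an inertial step [3] and a self-adaptive stepsize [4].

Thong and Vuong [5] proved that both combinations converge R-linearly if $F$ is $\delta$-strongly pseudo-monotone on $C$ and the inertial parameter $\alpha$ is small. Their rate estimates are expressed through the stepsize parameter $\mu$ and the product $\tau\delta$, where $\tau$ is the limit of the stepsizes. The estimates do not improve with $\alpha$. In [5, Remark 3.1], the authors note that more inertia gives better rates in practice, and that its effect on the rate is theoretically unclear.

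Several related results are known. Boţ, Sedlmayer and Vuong [6] proved weak convergence of the inertial forward-backward-forward method when

$$\mu(1-\alpha+2\alpha^2)<1-3\alpha;\tag{1.1}$$

see also [7]. Upper bounds on linear rates are available for inertial Krasnoselskii–Mann iterations [8, 9] and for alternated inertia [10]. In [9], the tightness of the parameter conditions is examined numerically on rotations. Optimal momentum parameters have been computed for linear problems with a prescribed spectrum [11, 12]. These results do not give the exact worst-case rate of the algorithms in [5], or the best rate attainable with varying inertia.

In this paper we address both questions. As in [5], rates are expressed through $\mu$ and $s=\tau\delta$, so the worst case is taken over all finite Lipschitz constants.

* For every $\alpha\ge0$, both algorithms have the same worst-case rate $\rho(\alpha,\mu,s)$, which we give in closed form (Theorem 3.1 and Proposition 3.1).
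* The rate strictly decreases in $\alpha$ up to a unique optimum and then strictly increases. As $s\to0$, its minimum $\rho_*$ equals $1-\Gamma(\mu)s+o(s)$ (Theorem 3.2), where
$$\Gamma(\mu)=\frac14\left(3+\sqrt{\frac{9-7\mu}{1+\mu}}\right).\tag{1.2}$$
* The upper bounds need only the strong Minty condition (2.1). For every $0<r<\rho_*$, there is an infinite-dimensional problem satisfying this condition on which the iterates converge at rate $r$ and *do not depend on the inertial parameters* $\alpha_n\ge0$ (Theorem 3.3).
* No deterministic rule choosing $\alpha_n\in[0,1]$ from the history of the run improves $\Gamma(\mu)$, even for unconstrained infinite-dimensional problems that are strongly pseudo-monotone on the whole space (Theorem 3.4).

The proofs use several known ideas. We view one iteration as a hybrid proximal extragradient step in the sense of Solodov and Svaiter [13], and obtain the upper bound by a small-gain argument from robust control, as in [14]. Our spiral trajectories are related to the rotations in [9] and the heavy-ball cycles in [15]. Building an example around a prescribed trajectory is in the spirit of [16]. The main new ingredients are a trajectory that is admissible for all inertial parameters at once, and an interpolation lemma for strongly pseudo-monotone mappings.

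Sect. 2 collects definitions and standard facts. Sect. 3 contains the upper and lower bounds. Sect. 4 evaluates the rate in an example.

## 2 Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,P_Cx-y\rangle\ge0$ for $x\in H$, $y\in C$. We regard $\mathbb C$ as the Euclidean plane, write $t_+=\max\{t,0\}$, and denote by $e_0,e_1,\dots$ the standard basis of $\ell_2$.

**Fact 2.1.** ([17]) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Fact 2.2.** ([18]) *If $f(t,\alpha)$ is continuous on a product of compact intervals, convex in $t$ and concave in $\alpha$, then $\min_t\max_\alpha f=\max_\alpha\min_tf$.*

**Definition 2.1.** *The rate of a sequence $\{x_n\}$ with respect to $p$ is $\limsup_n\|x_n-p\|^{1/n}$. The sequence converges R-linearly if its rate is less than $1$.*

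**Definition 2.2.** *Let $\delta>0$.*

1. *$F$ is $\delta$-strongly monotone on $C$ if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in C$.*
2. *$F$ is $\delta$-strongly pseudo-monotone on $C$ if, for all $x,y\in C$,*
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\delta\|x-y\|^2.$$
3. *$F$ satisfies the strong Minty condition at $p\in C$ if*
$$\langle Fy,y-p\rangle\ge\delta\|y-p\|^2\quad\forall y\in C.\tag{2.1}$$

**Remark 2.1.** Property 1 implies property 2. For Lipschitz $F$, property 2 implies that a solution $p$ exists [19], and (2.1) follows. For continuous $F$, condition (2.1) makes $p$ the unique solution: letting $y\to p$ along segments shows that $p$ is a solution, and any solution $y$ satisfies $\langle Fy,y-p\rangle\le0$.

## 3 Exact R-linear Convergence Analysis

We study the following two algorithms of [5].

**Algorithms 1 (iSEG) and 2 (iFBF)**

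**Initialization:** *Choose $\tau_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$.*

**Step 1.** *With an inertial parameter $\alpha_n\ge0$, compute*
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nFw_n).$$
*Stop if $y_n=w_n$ or $Fy_n=0$.*

**Step 2.** *With $T_n=\{x:\langle w_n-\tau_nFw_n-y_n,x-y_n\rangle\le0\}$, compute*
$$x_{n+1}=P_{T_n}(w_n-\tau_nFy_n)\quad\text{(iSEG)},\qquad x_{n+1}=y_n-\tau_n(Fy_n-Fw_n)\quad\text{(iFBF)}.$$
*Set*
$$\tau_{n+1}=\min\left\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\right\},$$
*where the quotient is $+\infty$ if $Fw_n=Fy_n$. Increase $n$ and return to Step 1.*

A run that stops has found a solution, so we consider infinite runs. The stepsizes are nonincreasing. If $F$ is $L$-Lipschitz, their limit satisfies $\tau\ge\min\{\tau_1,\mu/L\}$. In [5], and in Sects. 3.1 and 3.2 below, $\alpha_n=\alpha$ is constant.

### 3.1 The exact rate for constant inertia

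For $\mu\in(0,1)$ and $s>0$, put

$$q=\frac{1-\mu+\mu s}{1-\mu+s}\in(\mu,1),\qquad a=q-\mu,\qquad b=q\mu,\qquad\gamma=\frac{1-\mu}{1-\mu^2+2\mu s}.$$

Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[-\mu,q]$. Define

$$\rho(\alpha)=\rho(\alpha,\mu,s)=\max\left\{|\lambda|:\ \lambda^2=z\big((1+\alpha)\lambda-\alpha\big)\text{ for some }z\in\mathbb D\right\}.\tag{3.1}$$

This function is positive. It is continuous in all three variables, by continuity of the roots of a monic polynomial.

The first two lemmas show that a single quadratic inequality describes one iteration exactly. For $w,y,x\in H$, let

$$A=\mu^2\|w-y\|^2-\|x-y\|^2,\qquad B=\langle w-x,y\rangle-s\|y\|^2,$$

$$\Psi(x,w)=\langle x-qw,x+\mu w\rangle=\left\|x-\tfrac a2w\right\|^2-\left(\tfrac{q+\mu}2\right)^2\|w\|^2.$$

**Lemma 3.1.** *(i) If $A\ge0$ and $B\ge0$, then $\Psi(x,w)\le0$.*

*(ii) If $y=\gamma(x+\mu w)$, then $A$ and $B$ are positive multiples of $-\Psi(x,w)$, with factors depending only on $\mu$ and $s$.*

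**Proof:** Put $d=1-\mu^2+2\mu s$ and $K=2\mu(1-\mu+s)/d$. Expanding and completing the square gives

$$\begin{aligned}A+2\mu B&=\langle x+\mu w,\mu w-x\rangle+2(1-\mu)\langle y,x+\mu w\rangle-d\|y\|^2\\&=-d\|y-\gamma(x+\mu w)\|^2-K\Psi(x,w).\end{aligned}$$

This proves (i). Now let $y=\gamma(x+\mu w)$. Since $(1-s\gamma\mu)/(1+s\gamma)=q$, we have

$$B=-\gamma(1+s\gamma)\Psi=-\frac{K(1-\mu^2)}{2\mu d}\Psi.$$

The previous identity then gives $A=-(2\mu sK/d)\Psi$. ∎

**Lemma 3.2.** *The following statements hold for both algorithms.*

*(i) Under (2.1),*
$$\|x_{n+1}-y_n\|\le\mu\frac{\tau_n}{\tau_{n+1}}\|w_n-y_n\|,\qquad\langle w_n-x_{n+1},y_n-p\rangle\ge\tau_n\delta\|y_n-p\|^2.$$

*(ii) Suppose that $y\in C$ and $x\ne w_n$ satisfy*
$$\tau_nFw_n=w_n-y,\qquad\tau_nFy=w_n-x,\qquad\|x-y\|\le\mu\|w_n-y\|.$$
*Then the algorithm does not stop at step $n$, and $y_n=y$, $x_{n+1}=x$, $\tau_{n+1}=\tau_n$.*

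**Proof:** (i) We have $\|x_{n+1}-y_n\|\le\tau_n\|Fw_n-Fy_n\|$. For iFBF this is an equality. For iSEG it follows from $y_n=P_{T_n}(w_n-\tau_nFw_n)$ and nonexpansiveness. The stepsize rule now gives the first inequality.

Put $\zeta=w_n-\tau_nFw_n-y_n$, so that $\langle\zeta,y_n-p\rangle\ge0$. We have $w_n-x_{n+1}=\tau_nFy_n+t\zeta$ for some $t\ge0$. Indeed, $t=1$ for iFBF, and projecting onto $T_n$ subtracts a nonnegative multiple of $\zeta$. The second inequality follows from (2.1).

(ii) Here $w_n-\tau_nFw_n=y\in C$. Hence $y_n=y$, $T_n=H$, and both algorithms give $x_{n+1}=w_n-\tau_nFy=x$. Since $\tau_n(Fw_n-Fy)=x-y$, the stepsize is unchanged. Finally, $x\ne w_n$ implies $Fy\ne0$ and $y\ne w_n$. ∎

For $\lambda=re^{i\theta}\ne0$, put $\omega=1+\alpha-\alpha/\lambda$ and $\Phi(\lambda,\alpha)=\Psi(\lambda,\omega)$. On the spiral $x_n=\lambda^n$ we have $w_n=\omega\lambda^n$ and $\Psi(x_{n+1},w_n)=r^{2n}\Phi(\lambda,\alpha)$. Explicitly,

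$$\Phi=2a\alpha\cos^2\theta-(1+\alpha)\left(ar-\frac{2b\alpha}r\right)\cos\theta+r^2-a\alpha-b(1+\alpha)^2-\frac{b\alpha^2}{r^2}.\tag{3.2}$$

**Lemma 3.3.** *Let $\alpha\ge0$.*

*(i) $\rho(\alpha)=\max\{|\lambda|:\lambda\ne0,\ \Phi(\lambda,\alpha)\le0\}$.*

*(ii) For every $r\in(0,\rho(\alpha))$ there is $\lambda$ with $|\lambda|=r$ and $\Phi(\lambda,\alpha)<0$.*

*(iii) $\Phi$ is convex in $\cos\theta$. In $\alpha$ it is a concave quadratic, and the coefficient of $\alpha^2$ is $-b|1-1/\lambda|^2$.*

**Proof:** For $\lambda\ne0$, the equation in (3.1) reads $\lambda=z\omega$. It holds for some $z\in\mathbb D$ exactly when $\Phi\le0$, and for some interior point $z$ exactly when $\Phi<0$. This gives (i).

For (ii), move $z$ along the segment from the interior point $0$ to a maximizer in (3.1). The larger root modulus passes continuously from $0$ to $\rho(\alpha)$, so it equals $r$ at an interior point of $\mathbb D$.

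Statement (iii) follows from (3.2) and $\omega=1+\alpha(1-1/\lambda)$. ∎

**Theorem 3.1.** *Let $\alpha\ge0$, $\mu\in(0,1)$ and $\delta>0$.*

*(i) Let $F$ be Lipschitz continuous on $H$ and $\delta$-strongly pseudo-monotone on $C$, or more generally Lipschitz continuous and subject to (2.1). Then the sequence generated by either algorithm has rate at most $\rho(\alpha,\mu,\tau\delta)$, where $\tau=\lim\tau_n$.*

*(ii) Let $\tau>0$ and $r'<\rho(\alpha,\mu,\tau\delta)$. There are a plane $C\subset\mathbb R^3$, a Lipschitz mapping $F:\mathbb R^3\to\mathbb R^3$ that is $\delta$-strongly monotone on $C$, and starting points, for which both algorithms with $\tau_1=\tau$ have $\tau_n\equiv\tau$ and rate greater than $r'$.*

**Proof:** Put $s=\tau\delta$.

(i) Translate so that $p=0$, and fix $r>\rho(\alpha,\mu,s)$. Choose $\tilde\mu\in(\mu,1)$ with $\rho(\alpha,\tilde\mu,s)<r$. There is $n_0$ such that $\mu\tau_n/\tau_{n+1}\le\tilde\mu$ for $n\ge n_0$. In the rest of (i), we write $\mu$ for $\tilde\mu$ and define $q,a,\mathbb D$ accordingly. Since $\tau_n\ge\tau$, Lemmas 3.1(i) and 3.2(i) give

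$$x_{n+1}=\tfrac a2w_n+d_n,\qquad\|d_n\|\le\tfrac{q+\mu}2\|w_n\|\qquad(n\ge n_0).\tag{3.3}$$

Let $W(\lambda)=(1+\alpha)\lambda-\alpha$ and $\chi(\lambda)=\lambda^2-\frac a2W(\lambda)$. By (3.1), the roots of $\chi$ have modulus less than $r$, and

$$\kappa:=\frac{q+\mu}2\max_{|\lambda|=r}\left|\frac{W(\lambda)}{\chi(\lambda)}\right|<1.$$

Expand $W/\chi=\sum_{k\ge1}h_k\lambda^{-k}$ for $|\lambda|\ge r$. Solving the linear recursion (3.3) gives

$$w_n=w_n^0+\sum_{k=1}^{n-n_0}h_kd_{n-k},$$

where $w_n^0$ comes from the same initial data with all $d_n=0$. The location of the roots of $\chi$ implies $K^2:=\sum_{n\ge n_0}r^{-2n}\|w_n^0\|^2<\infty$.

Put $S_N^2=\sum_{n=n_0}^Nr^{-2n}\|w_n\|^2$. Parseval's identity, applied to the convolution of $(r^{-k}h_k)$ with $(r^{-n}d_n)_{n_0\le n\le N}$, gives $S_N\le K+\kappa S_N$. Thus $\|w_n\|\le Kr^n/(1-\kappa)$. By (3.3), $\|x_{n+1}\|\le q\|w_n\|$, so the rate is at most $r$.

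(ii) Choose $r>0$ with $r'<r<\rho(\alpha)$ and $\omega_0:=1+\alpha-\alpha/r\ne0$. Take $\lambda$ from Lemma 3.3(ii) and put $\eta=\gamma(\lambda+\mu\omega)$. Since $\Phi<0$, both $\omega$ and $\eta$ are nonzero. Lemma 3.1(ii) gives

$$|\lambda-\eta|<\mu|\omega-\eta|,\qquad\operatorname{Re}\nu>s,\quad\text{where }\nu=\frac{\omega-\lambda}\eta.\tag{3.4}$$

Let $H=\mathbb C\times\mathbb R$ and $C=\mathbb C\times\{0\}$. For $n\ge0$, set

$$x_n=(\lambda^n,\varepsilon r^n),\qquad w_n=(\omega\lambda^n,\varepsilon\omega_0r^n),\qquad y_n=(\eta\lambda^n,0).$$

Then $w_n=x_n+\alpha(x_n-x_{n-1})$ for $n\ge1$. By (3.4), we can fix $\varepsilon>0$ so small that $\|x_{n+1}-y_n\|\le\mu\|w_n-y_n\|$ for all $n$. Define $F0=0$ and

$$\tau F(\zeta,t)=\left(\nu\zeta+k_1\frac{t\zeta}{\sqrt{|\zeta|^2+t^2}},\ k_2|\zeta|+k_3t\right).$$

Choose $k_2\in\mathbb R$ so that $\tau Fy_0=w_0-x_1$. Then choose $k_1\in\mathbb C$ and $k_3\in\mathbb R$ so that $\tau Fw_0=w_0-y_0$. These choices are possible because $\eta,\omega,\omega_0\ne0$.

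The mapping $F$ is Lipschitz, since the fraction is positively homogeneous of degree one and smooth away from $0$. It is $\delta$-strongly monotone on $C$ by (3.4), and $p=0$. It commutes with $(\zeta,t)\mapsto(\lambda\zeta,rt)$, so $\tau Fw_n=w_n-y_n$ and $\tau Fy_n=w_n-x_{n+1}$ for all $n$. By Lemma 3.2(ii), both algorithms generate $\{x_n\}$, whose rate is $r$. ∎

**Remark 3.1.** (i) The estimates in [5] slightly favour iFBF. Theorem 3.1 shows that the two worst-case rates coincide.

(ii) Without inertia the exact rate is $q>1-\tau\delta$. The number $1-\tau\delta$, which [5, Theorems 3.1 and 3.2] give for small $\tau\delta$, should therefore be read as referring to squared distances. These are the quantities estimated in the proofs there.

(iii) The stepsize rule tests $F$ only on the pairs $(w_n,y_n)$. The global Lipschitz constants of our examples may exceed $\mu/\tau$ considerably, and we do not claim sharpness for a prescribed ratio $L/\delta$.

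### 3.2 The best constant inertia

Let $r_+$ and $r_-$ be the largest root moduli in (3.1) for $z=q$ and $z=-\mu$, respectively. Thus

$$r_+=\frac{q(1+\alpha)+\sqrt{q^2(1+\alpha)^2-4q\alpha}}2,\qquad r_-=\frac{\mu(1+\alpha)+\sqrt{\mu^2(1+\alpha)^2+4\mu\alpha}}2,$$

except that $r_+=\sqrt{q\alpha}$ if $q(1+\alpha)^2<4\alpha$. When $a(1+\alpha)^2<8\alpha$, define also

$$k=\frac{8a\alpha+4b(1+\alpha)^2}{8a\alpha-a^2(1+\alpha)^2},\qquad r_0=\left(\frac\alpha2\Big(ka+\sqrt{k^2a^2+4kb}\Big)\right)^{1/2}.$$

**Proposition 3.1.** *We have $\rho(0)=q$. For $\alpha>0$, put $c(r)=\dfrac{(1+\alpha)(ar-2b\alpha/r)}{4a\alpha}$. Then*

$$\rho(\alpha)=\begin{cases}r_0&\text{if }a(1+\alpha)^2<8\alpha\text{ and }|c(r_0)|\le1,\\ \max\{r_+,r_-\}&\text{otherwise.}\end{cases}$$

*Moreover, $\rho(\alpha)=r_+$ whenever $q(1+\alpha)^2\ge4\alpha$ and $c(r_+)\ge1$.*

**Proof:** The value at $\alpha=0$ follows from $q>\mu$. For $\alpha>0$, put $U=r^2/\alpha$ and $m=(1+\alpha)^2/(8a\alpha)$. Completing the square in (3.2) gives

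$$\Phi=2a\alpha\big(\cos\theta-c(r)\big)^2+\Phi_0(r),\qquad\Phi_0(r)=\frac\alpha U\Big[(1-ma^2)U^2-(1+4mb)(aU+b)\Big].$$

If $a(1+\alpha)^2\ge8\alpha$, then $\Phi_0<0$ everywhere. Otherwise $\Phi_0(r)$ has the sign of $r-r_0$. With Lemma 3.3(i), this proves the first case.

Now let $\lambda$ attain the maximum in Lemma 3.3(i). By continuity, $\Phi\ge0$ on the circle of radius $\rho$, with equality at $\lambda$. If $\lambda$ is not real, then $\cos\theta$ is an interior minimizer. Hence $\cos\theta=c(\rho)$ and $\Phi_0(\rho)=0$, and we are in the first case. If $\lambda$ is real, then $\lambda=q\omega$ or $\lambda=-\mu\omega$, so $\rho=\max\{r_+,r_-\}$.

For the last assertion, note that $c$ is increasing. For $r>r_+$, the minimum of $\Phi$ over $\theta$ is therefore attained at $\theta=0$. It equals $(r-q\omega)(r+\mu\omega)$ with $\omega=1+\alpha-\alpha/r$. The first factor is positive because $r>r_+$, and the second because $\omega\ge r_+/q$. ∎

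Let $\alpha_*=\alpha_*(\mu)\in(0,1/3)$ be the unique positive number giving equality in (1.1). Solving this quadratic equation gives $1/(1-\alpha_*)=\Gamma(\mu)$, with $\Gamma$ as in (1.2).

**Theorem 3.2.** *Let $\mu\in(0,1)$.*

*(i) For every $s>0$ there is $\alpha_{\rm opt}>0$ such that $\rho$ is strictly decreasing on $[0,\alpha_{\rm opt}]$ and strictly increasing on $[\alpha_{\rm opt},\infty)$. In particular, $\rho_*(\mu,s):=\rho(\alpha_{\rm opt})<q$.*

*(ii) For fixed $\alpha\in[0,\alpha_*)$, we have $\rho(\alpha)=1-\dfrac s{1-\alpha}+O(s^2)$ as $s\to0$.*

*(iii) As $s\to0$, we have $\alpha_{\rm opt}\to\alpha_*$ and $\rho_*=1-\Gamma(\mu)s+o(s)$.*

**Proof:** (i) Let $0\le\alpha'<\alpha<\alpha''$ and $r=\max\{\rho(\alpha'),\rho(\alpha'')\}$. For $|\lambda|\ge r$, both $\Phi(\lambda,\alpha')$ and $\Phi(\lambda,\alpha'')$ are nonnegative. If $\lambda\ne1$, strict concavity gives $\Phi(\lambda,\alpha)>0$. Also $\Phi(1,\alpha)=(1-q)(1+\mu)>0$. Hence $\rho(\alpha)<r$.

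Since $\rho$ is continuous and $\rho(\alpha)\ge\sqrt{q\alpha}$, it has a minimizer. By the inequality just proved, the minimizer is unique and $\rho$ is strictly monotone on each side of it. For small $\alpha>0$, Proposition 3.1 gives $\rho=r_+<1$, and $r_+=q(1+\alpha-\alpha/r_+)<q$. So the minimizer is positive.

(ii) We have $q=1-s+O(s^2)$, and therefore

$$r_+=1-\frac s{1-\alpha}+O(s^2)\quad\text{uniformly for }\alpha\in[0,1/2].\tag{3.5}$$

This settles $\alpha=0$. For $0<\alpha<\alpha_*$, the number $c(r_+)$ tends to

$$c_\infty=\frac{(1+\alpha)(1-\mu-2\mu\alpha)}{4(1-\mu)\alpha}.$$

The inequality $c_\infty>1$ is equivalent to (1.1). Hence $\rho=r_+$ for small $s$.

(iii) Let $\alpha>\alpha_*$, so that $c_\infty<1$. At $q=r=1$, formula (3.2) becomes

$$\Phi=2(1-\mu)\alpha(\cos\theta-1)(\cos\theta+1-2c_\infty),$$

which is negative for small $\theta\ne0$. Thus $\rho(\alpha)\ge1>\rho(0)$ for small $s$, and $\alpha_{\rm opt}<\alpha$.

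If $\alpha'<\alpha''<\alpha_*$, then (ii) gives $\rho(\alpha'')<\rho(\alpha')$ for small $s$, so $\alpha_{\rm opt}>\alpha'$. Hence $\alpha_{\rm opt}\to\alpha_*$.

Finally, $r_+(\alpha_{\rm opt})\le\rho_*\le\rho(\alpha')$ for every $\alpha'<\alpha_*$. Apply (3.5) and (ii), and let $\alpha'\uparrow\alpha_*$. ∎

### 3.3 Lower bounds for variable inertia

We now let $\alpha_n$ vary. Since $\Phi$ is convex in $\cos\theta$ and concave in $\alpha$, one spiral serves against all inertial parameters.

**Theorem 3.3.** *Let $\mu\in(0,1)$, $\tau,\delta>0$ and $0<r<\rho_*(\mu,\tau\delta)$. There are a separable Hilbert space $H$, a closed subspace $C$, a Lipschitz mapping $F:H\to H$ satisfying (2.1) at $p=0$, and a sequence with $\|x_n\|=r^n\|x_0\|>0$, with the following property. For every choice of $\alpha_1,\alpha_2,\ldots\ge0$, both algorithms started from $x_0,x_1$ with $\tau_1=\tau$ generate $\{x_n\}$ and have $\tau_n\equiv\tau$.*

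**Proof:** Put $s=\tau\delta$. Since $r<1$, Lemma 3.3(iii) gives $\bar\alpha,c>0$ such that $\Phi(\lambda,\alpha)\le-c(1+\alpha)^2$ whenever $|\lambda|=r$ and $\alpha\ge\bar\alpha$. By Lemma 3.3(ii),

$$\max_{0\le\alpha\le\bar\alpha}\ \min_{|\lambda|=r}\Phi(\lambda,\alpha)<0.$$

Apply Fact 2.2 in the variables $\cos\theta$ and $\alpha$. After decreasing $c$, we obtain one $\lambda$ with $|\lambda|=r$ and

$$\Phi(\lambda,\alpha)\le-c(1+\alpha)^2\quad\forall\alpha\ge0.\tag{3.6}$$

Let $H=\mathbb C\times\ell_2\times\ell_2$, $C=\mathbb C\times\{0\}\times\ell_2$ and $x_n=(\lambda^n,\varepsilon r^ne_n,0)$. For $n\ge1$, define two rays parametrized by $\alpha\ge0$:

$$w_n(\alpha)=(1+\alpha)x_n-\alpha x_{n-1},\qquad y_n(\alpha)=\big(\gamma(\lambda+\mu\omega)\lambda^n,\ 0,\ \varepsilon(1+\alpha)r^ne_n\big).$$

Consider $A$ and $B$ at $(w_n(\alpha),y_n(\alpha),x_{n+1})$. By (3.6) and Lemma 3.1(ii), the first components contribute at least a fixed positive multiple of $(1+\alpha)^2r^{2n}$ to each. The other components contribute $O(\varepsilon^2)(1+\alpha)^2r^{2n}$. Fix $\varepsilon>0$ so that $A,B>0$ for all $n$ and $\alpha$. Prescribe

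$$G0=0,\qquad Gy_n(\alpha)=w_n(\alpha)-x_{n+1},\qquad Gw_n(\alpha)=w_n(\alpha)-y_n(\alpha).$$

We check that these data are consistent and Lipschitz. Below, $K$ denotes constants independent of $n$ and $\alpha$. A ray point $z$ with parameters $(n,\alpha)$ satisfies

$$\varepsilon(1+\alpha)r^n\le\|z\|\le K(1+\alpha)r^n,\qquad\|Gz\|\le K\|z\|.$$

Along one ray, $z$ and $Gz$ are affine in $\alpha$, with $\|dz/d\alpha\|\ge\varepsilon r^n$ and $\|d(Gz)/d\alpha\|\le Kr^n$. Of two points $z,z'$ on different rays, one, say $z$, has a coordinate $\varepsilon(1+\alpha)r^n$ at which the other vanishes. (Take a point on a $y$-ray if there is one, and otherwise the point with the larger index.) Hence $\|z\|+\|z'\|\le K\|z-z'\|$, which gives $\|Gz-Gz'\|\le K\|z-z'\|$.

By Fact 2.1, extend $G$ from $0$ and the $y$-rays to a Lipschitz mapping $G_1:C\to H$. For $x\in C\setminus\{0\}$, put

$$Gx=G_1x+\left(s-\frac{\langle G_1x,x\rangle}{\|x\|^2}\right)_+x.$$

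The scalar factor is bounded and has local Lipschitz constant $O(1/\|x\|)$, so $G$ is Lipschitz on $C$. The factor vanishes on the $y$-rays, because $B>0$. Also $\langle Gx,x\rangle\ge s\|x\|^2$ on $C$.

The coordinate argument above applies equally to a point on a $w$-ray and an arbitrary point of $C$. Thus $G$ is Lipschitz on the union of $C$ and the $w$-rays. Extend it to $H$ and set $F=G/\tau$. The claim follows by induction from Lemma 3.2(ii). ∎

By Theorems 3.1(i) and 3.3, $\rho_*$ is the optimal worst-case rate under (2.1) over all ways of selecting $\alpha_n\ge0$. This includes randomized rules and rules that know the solution.

The mapping in Theorem 3.3 need not be pseudo-monotone. For the strongly pseudo-monotone class we use a different trajectory and the following interpolation result.

**Lemma 3.4.** *Let $s,\eta,M>0$ and $\vartheta\in(0,1)$. Let $z_i,h_i\in H$ $(i\ge1)$ satisfy $\|z_i\|,\|h_i\|\le M\vartheta^i$ and*

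$$\langle h_i,z_i-z_j\rangle\ge s\|z_i-z_j\|^2+2\eta\vartheta^{2i}\quad\forall j>i.\tag{3.7}$$

*Then there is a Lipschitz mapping $G:H\to H$, $s$-strongly pseudo-monotone on $H$, with $G0=0$ and $Gz_i=h_i$ for all $i$.*

**Proof:** *Construction.* Put $d_i=h_i-2sz_i$ and

$$Q_i(x)=s\|x-z_i\|^2+\langle h_i,x-z_i\rangle+\eta\vartheta^{2i}=s\|x\|^2+\langle d_i,x\rangle+Q_i(0).$$

By (3.7), $Q_i(z_j)\le-\eta\vartheta^{2i}$ for $j>i$. Letting $j\to\infty$ gives $Q_i(0)\le-\eta\vartheta^{2i}$. Moreover, $\|d_i\|=O(\vartheta^i)$ and $|Q_i(0)|=O(\vartheta^{2i})$. Hence there is $K>0$ such that, for all $i$ and $x$,

$$\begin{gathered}Q_i(x)\le K\|x\|^2,\qquad Q_i(x)>0\Rightarrow\vartheta^i\le K\|x\|,\\ \|x\|\ge K\vartheta^i\Rightarrow Q_i(x)\ge\tfrac s2\|x\|^2.\end{gathered}\tag{3.8}$$

Fix $\varepsilon\in(0,1)$ with $\varepsilon KM^2\le\eta/2$, and let $P_i=\varepsilon^iQ_i$. Let $t(x)\ge0$ be the unique solution of $\sum_i(P_i(x)-t)_+=t$, and put $\beta_i(x)=(P_i(x)-t(x))_+$. Then $t(x)\ge P_i(x)/2$ for every $i$.

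At $x=0$, all $\beta_i$ vanish. For $x\ne0$, (3.8) shows that $t(x)>0$ and that only finitely many $\beta_i(x)$ are nonzero. Define $G0=0$ and

$$Gx=\sum_i\pi_i(x)\nabla Q_i(x)=2sx+\sum_i\pi_i(x)d_i,\qquad\pi_i=\frac{\varepsilon^i\beta_i}{\sum_j\varepsilon^j\beta_j}.$$

From $(u_+-v_+)(u-v)\ge(u_+-v_+)^2$ and $\sum_i\beta_i=t$, we obtain

$$\sum_i\big(\beta_i(y)-\beta_i(x)\big)\big(P_i(y)-P_i(x)\big)\ge\sum_i\big(\beta_i(y)-\beta_i(x)\big)^2+\big(t(y)-t(x)\big)^2.\tag{3.9}$$

*Interpolation.* We have $P_i(z_i)=\varepsilon^i\eta\vartheta^{2i}$, and $P_j(z_i)<0$ for $j<i$. For $j>i$, we have $P_j(z_i)\le\varepsilon^{i+1}KM^2\vartheta^{2i}\le P_i(z_i)/2$. Thus $t(z_i)=P_i(z_i)/2$, $\pi_i(z_i)=1$ and $Gz_i=h_i$.

*Strong pseudo-monotonicity.* Let $x\ne y$ and $\langle Gx,y-x\rangle\ge0$. Since $Q_i(y)-Q_i(x)=\langle\nabla Q_i(x),y-x\rangle+s\|y-x\|^2$, inequality (3.9) gives

$$\sum_i\beta_i(y)\big(P_i(y)-P_i(x)\big)\ge\sum_i\beta_i(x)\big(P_i(y)-P_i(x)\big)\ge s\|y-x\|^2\sum_i\varepsilon^i\beta_i(x)\ge0.$$

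If $y=0$, the first sum would be zero and the third expression positive. So $y\ne0$, and

$$\langle Gy,y-x\rangle=\sum_i\pi_i(y)\big(Q_i(y)-Q_i(x)\big)+s\|y-x\|^2\ge s\|y-x\|^2.$$

*Lipschitz continuity.* Fix $\bar x\ne0$ and put $\ell=\|\bar x\|$. Let $V$ be the ball with centre $\bar x$ and radius $\ell/2$. Let $k$ be the least index with $K\vartheta^k\le\ell/2$. By (3.8), $t\ge\varepsilon^ks\ell^2/16$ on $V$.

Let $I$ be the set of indices $i$ for which $\beta_i$ is positive somewhere on $V$. For $i\in I$, (3.8) gives $4K\varepsilon^i\ge\varepsilon^ks/16$ and $\vartheta^i\le2K\ell$. Either $k=1$ or $\vartheta^{k-1}>\ell/(2K)$. Therefore $|i-k|$ is bounded on $I$, independently of $\bar x$. The implied constants below are also independent of $\bar x$.

For $i\in I$, we have $\|d_i\|=O(\ell)$, and $P_i$ is $O(\varepsilon^k\ell)$-Lipschitz on $V$. By (3.9), so is $\beta_i$. On $V$, the sum $\sum_j\varepsilon^{j-k}\beta_j$ is at least a constant multiple of $\varepsilon^k\ell^2$. Hence $\pi_i$ is $O(1/\ell)$-Lipschitz and $G$ is $O(1)$-Lipschitz on $V$. Finally, $\|G\bar x\|=O(\ell)$, so $G$ is continuous at $0$. It follows that $G$ is Lipschitz on $H$. ∎

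An *inertial rule* is a deterministic rule that selects $\alpha_n$ from $x_0,\dots,x_n$ and $w_j,y_j,Fw_j,Fy_j$ $(j<n)$. It may also depend on $n,\mu,\tau,\delta$. In particular, every prescribed sequence $\{\alpha_n\}$ is an inertial rule.

**Theorem 3.4.** *Let $\mu\in(0,1)$ and $\Gamma'>\Gamma(\mu)$. There is $s_0>0$ with the following property. Let $\tau,\delta>0$ satisfy $\tau\delta<s_0$, and let an inertial rule with values in $[0,1]$ be given. Then there are starting points and a Lipschitz mapping $F$ on $H=\ell_2\times\ell_2$, $\delta$-strongly pseudo-monotone on $C=H$ and with solution $p=0$, for which both algorithms with $\tau_1=\tau$ have $\tau_n\equiv\tau$ and*

$$\|x_n\|=e^{-\Gamma'\tau\delta n}\|x_0\|>0\quad\forall n.$$

**Proof:** *Step 1: constants.* Put $\mu'=\mu/(1+\mu)<1/2$, $u_*=1-\alpha_*=1/\Gamma(\mu)$ and $u_0=1/\Gamma'<u_*$. Equality in (1.1) is equivalent to $1-\frac32u_*+\mu'u_*^2=0$. With $\Theta=(\frac32-2\mu'u_*)^{-1}>\frac23$, we therefore have

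$$u+\Theta\left(1-\tfrac32u+\mu'u^2\right)=u_*+\Theta\mu'(u-u_*)^2\ge u_*\quad\forall u\in\mathbb R.\tag{3.10}$$

Fix $m\in(0,\mu')$ and an integer $N\ge3$ such that

$$u_1:=u_*-\Theta(\mu'-m)-\Theta/N>u_0.$$

Put $s=\tau\delta$, $\sigma=s/u_0$, $r=e^{-\sigma}$ and $\nu=r^{2\Theta N-3}\le r$. All $O$-terms below refer to $\sigma\to0$. Their constants depend only on $\mu,\Gamma',m,N$, and not on $n$ or the rule.

*Step 2: the trajectory.* For $t\in(0,1)$, the vectors $\xi_i(t)=\sqrt{1-t^2}\sum_{l\ge0}t^le_{i+l}$ satisfy $\langle\xi_i(t),\xi_j(t)\rangle=t^{|i-j|}$. Define

$$x_n=\frac{r^n}N\sum_{i=n}^{n+N-1}\left(\frac{\sqrt3}2\xi_i(r),\ \frac12\xi_i(\nu)\right),\qquad v_n=x_n-x_{n-1}.$$

Let $R(j)=(1-|j|/N)_+$, and let $Z$ be an integer random variable with $\mathbb P(Z=j)=R(j)/N$. Then

$$\langle x_i,x_j\rangle=r^{i+j}\,\mathbb E\left[\tfrac34r^{|j-i+Z|}+\tfrac14\nu^{|j-i+Z|}\right].\tag{3.11}$$

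In particular, $\|x_n\|=r^n\|x_0\|>0$. Inductively, let the rule select $\alpha_n$, and put

$$w_n=x_n+\alpha_nv_n,\qquad g_n=w_n-x_{n+1}=\alpha_nv_n-v_{n+1},$$
$$y_n=x_{n+1}+mg_n-\sigma w_n,\qquad f_n=w_n-y_n=(1-m)g_n+\sigma w_n.$$

Supply the rule with the values $Fw_n=f_n/\tau$ and $Fy_n=g_n/\tau$. It remains to verify the stepsize condition and to find a mapping with these values.

*Step 3: local estimates.* Fix $n$, and write $\alpha=\alpha_n$ and $u=1-\alpha$. In this step and the next, inner products are given in units of $r^{2n}$ and norms in units of $r^n$. For indices in $[n-1,n+N+1]$, formula (3.11) gives

$$\langle x_i,x_j\rangle=1-\sigma(i+j-2n)-\tfrac12\sigma\Theta N\,\mathbb E|j-i+Z|+O(\sigma^2).$$

The second difference of $l\mapsto\mathbb E|l+Z|$ is $2R(l)/N$. Hence

$$\langle v_i,v_j\rangle=\sigma\Theta R(j-i)+O(\sigma^2),\qquad\langle v_i,x_i\rangle=\sigma\left(\tfrac\Theta2-1\right)+O(\sigma^2),\qquad\langle v_i,x_j\rangle=O(\sigma).$$

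It follows that $\|w_n\|^2$ and $\|y_n\|^2$ equal $1+O(\sigma)$. Since $u^2+2\alpha\ge1$, we also have

$$\|g_n\|^2=\sigma\Theta\left(u^2+\frac{2\alpha}N\right)+O(\sigma^2)\ge\frac{\sigma\Theta}N-O(\sigma^2).\tag{3.12}$$

Moreover,

$$\langle g_n,x_{n+1}\rangle=\sigma\left[u+\Theta\left(1-\tfrac32u\right)-\frac{\Theta\alpha}N\right]+O(\sigma^2).$$

For $z\in\{w_n,y_n\}$,

$$\langle g_n,z-x_{n+1}\rangle\ge m\|g_n\|^2-O(\sigma^2).\tag{3.13}$$

Adding the last two relations and using (3.10) and (3.12), we obtain

$$\langle g_n,z\rangle-s\|z\|^2\ge\sigma(u_1-u_0)-O(\sigma^2),\qquad z\in\{w_n,y_n\}.\tag{3.14}$$

Also $\|x_{n+1}-y_n\|\le m\|g_n\|+O(\sigma)$ and $\|w_n-y_n\|\ge(1-m)\|g_n\|-O(\sigma)$. Since $m/(1-m)<\mu$, estimate (3.12) gives, for small $\sigma$,

$$x_{n+1}\ne w_n,\qquad\|x_{n+1}-y_n\|\le\mu\|w_n-y_n\|.\tag{3.15}$$

*Step 4: nearby points.* Order the points as $w_1,y_1,w_2,y_2,\dots$. Let $z\in\{w_n,y_n\}$, and let $z'\in\{w_{n'},y_{n'}\}$ be a later point with $n'\le n+N$.

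If $n'=n$, then $\langle g_n,z-z'\rangle=(1-m)\|g_n\|^2+O(\sigma^2)$. If $n'>n$, then $z'-x_{n+1}$ is a combination of $v_{n+1},\dots,v_{n'+1}$ with bounded nonnegative coefficients, apart from a possible term $-\sigma w_{n'}$. That term has inner product $O(\sigma^2)$ with $g_n$. Since $\alpha\le1$,

$$\langle g_n,v_{n+j}\rangle=\sigma\Theta\big(\alpha R(j)-R(j-1)\big)+O(\sigma^2)\le O(\sigma^2)\qquad(1\le j\le N+1).$$

Thus $\langle g_n,z'-x_{n+1}\rangle\le O(\sigma^2)$. In both cases $s\|z-z'\|^2=O(\sigma^2)$, so (3.12) and (3.13) give

$$\langle g_n,z-z'\rangle-s\|z-z'\|^2\ge\frac{m\Theta\sigma}N-O(\sigma^2).\tag{3.16}$$

*Step 5: distant points.* We return to unscaled quantities, and let $n'\ge n+N+1$. For $|i-n|\le1$ and $|j-n'|\le1$, we have $j-i+Z\ge0$. So (3.11) reads

$$\langle x_i,x_j\rangle=k_1r^{2j}+k_2(r/\nu)^i(r\nu)^j,\qquad k_1=\tfrac34+O(\sigma),\quad k_2>0.$$

The point $z'$ is a combination of $x_{n'-1},x_{n'},x_{n'+1}$ with bounded coefficients whose sum is $1+O(\sigma)$. The same holds for $z$, with $n$ in place of $n'$. The ratios $r^2$, $r\nu$ and $r/\nu$ are all $1+O(\sigma)$. Hence, for small $\sigma$ and $|i-n|\le1$,

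$$\langle x_i,z'\rangle=K_1+K_2(r/\nu)^i,\qquad K_1=\left(\tfrac34+O(\sigma)\right)r^{2n'},\quad K_2>0,$$

where $K_1,K_2$ do not depend on $i$. It follows that

$$\langle z,z'\rangle\ge\left(\tfrac34-O(\sigma)\right)r^{2n'}\ge\tfrac12\|z'\|^2,$$

and, because $\alpha\le1$ and $\nu\le r$,

$$\langle g_n,z'\rangle=K_2(r/\nu)^n\big[\alpha(1-\nu/r)-(r/\nu-1)\big]\le0.$$

Therefore $\langle g_n,z-z'\rangle-s\|z-z'\|^2\ge\langle g_n,z\rangle-s\|z\|^2$.

*Step 6: interpolation.* By (3.14), (3.16) and Step 5, there is $c>0$, independent of $n$, $\sigma$ and the rule, such that for small $\sigma$,

$$\langle g_n,z-z'\rangle\ge s\|z-z'\|^2+c\sigma r^{2n}\tag{3.17}$$

for $z\in\{w_n,y_n\}$ and every later point $z'$. In addition,

$$2\langle w_n,w_n-z'\rangle=\|w_n-z'\|^2+\|w_n\|^2-\|z'\|^2\ge\|w_n-z'\|^2-O(\sigma)r^{2n}.$$

Recall that $f_n=(1-m)g_n+\sigma w_n$, $m<1/2$ and $\sigma\ge s$. For small $\sigma$ we conclude that

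$$\langle f_n,w_n-z'\rangle\ge s\|w_n-z'\|^2+\tfrac12c\sigma r^{2n}.\tag{3.18}$$

By (3.17) and (3.18), Lemma 3.4 applies with $\vartheta=\sqrt r$ to

$$(z_{2n-1},h_{2n-1})=(w_n,f_n),\qquad(z_{2n},h_{2n})=(y_n,g_n).$$

The mapping $F=G/\tau$ is Lipschitz and $\delta$-strongly pseudo-monotone on $H$, vanishes at $0$, and takes the values supplied to the rule. By (3.15), Lemma 3.2(ii) and induction, both algorithms reproduce the constructed run. ∎

**Remark 3.2.** By Theorems 3.1, 3.2 and 3.4, $\Gamma(\mu)$ is the supremum of the worst-case speed-up factors attainable with inertial rules in $[0,1]$ on strongly pseudo-monotone problems as $\tau\delta\to0$. It is approached by constant parameters $\alpha\uparrow\alpha_*(\mu)$, which require no knowledge of $L$ or $\delta$. We leave open whether variable inertia can improve the lower-order terms on this class. Under (2.1) alone, Theorem 3.3 excludes any improvement.

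## 4 Numerical Example

**Example 4.1.** Let $\mu=1/2$ and $\tau\delta=1/98$, so that $q=0.99$. These values are close to those of [5, Example 4.2]. The formulas of Proposition 3.1 give the following worst-case rates, rounded to four decimals.

| $\alpha$ | 0 | 0.05 | 0.10 | 0.18 | 0.20 | 0.22 | 0.25 |
|---|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | 0.9900 | 0.9895 | 0.9889 | 0.9878 | 0.9902 | 0.9974 | 1.0138 |
| formula | $r_+$ | $r_+$ | $r_+$ | $r_+$ | $r_0$ | $r_0$ | $r_0$ |

The speed-up $\log\rho(\alpha)/\log\rho(0)$ is about $1.05$ for the value $\alpha=0.05$ used in [5], and about $1.22$ for $\alpha=0.18$. The limiting values are $\alpha_*(1/2)\approx0.186$ and $\Gamma(1/2)\approx1.229$. More inertia thus helps at first, as observed in [5], but the gain is lost quickly beyond the optimum. At $\alpha=0.20$ the worst-case rate is already worse than without inertia, and at $\alpha=0.25$ both algorithms can diverge.
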